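# A halfway rule for oversampling in randomized principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized algorithm of Rokhlin, Szlam, and Tygert computes a rank-$k$ approximation in $2i+2$ passes over a matrix, carrying $l>k$ vectors through every pass but the last. We ask how early the extra $l-k$ vectors can be discarded. The answer is exactly halfway. Truncating the sketch after $i+1$ passes preserves the worst-case spectral-norm accuracy, whereas no adaptive algorithm can narrow any of the first $i+1$ passes without loss. For every fixed sequence of block sizes, we find the exact limit of the minimax failure probability as the dimension grows. It depends only on the smallest block in the first half. For two block sizes of arbitrary magnitude, we find the order of the minimax error for every time of switching from the larger to the smaller.

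**Key words.** PCA, low rank, oversampling, power method, block Lanczos, lower bound

**AMS subject classifications.** 65F15, 68W20, 68Q17

## 1. Introduction

The main computation in principal component analysis (PCA) is the approximation of a real $m\times n$ matrix $A$ by a matrix $B$ of rank at most $k$. We assume $k<m\le n$ and write $\sigma_1\ge\dots\ge\sigma_m$ for the singular values of $A$. The spectral-norm error $\|A-B\|$ is at least $\sigma_{k+1}$, with equality for a truncated singular value decomposition (SVD). For large $A$, one accepts a multiple of $\sigma_{k+1}$ in exchange for making few passes over $A$.

Fix an integer $i\ge1$, and put
$$p=2i+1.$$
The five-step algorithm of Rokhlin, Szlam, and Tygert [14] applies $A^T,A,\dots,A^T$, in $p$ passes, to $l>k$ Gaussian vectors. It keeps the $k$ leading singular directions of the result and applies $A$ to these in a last pass. The error bound in [14] has order $l\,(m/l)^{1/(2p)}\sigma_{k+1}$. The extra $l-k$ vectors, known as oversampling, make the algorithm reliable. Unlike the version that later became standard [9], the five-step algorithm discards them one pass before the end. How much earlier could they be discarded?

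An *algorithm with widths* $l_1,\dots,l_{p+1}$ is a randomized procedure that, in pass $r$, applies $A^T$ (for odd $r$) or $A$ (for even $r$) to $l_r$ vectors. These vectors may depend in any measurable way on the results of earlier passes. The procedure has no other access to $A$, and returns a matrix $B$ of rank at most $k$. We always assume $k\le l_r\le m$.

The *minimax error* $\mathcal E$ is the infimum of those $\tau$ for which some algorithm with the given widths achieves $\|A-B\|\le\tau\sigma_{k+1}$ with probability at least $2/3$ for every $A$. We write
$$L=\min(l_1,\dots,l_{i+1})$$
for the smallest width in the first half of the passes. There are three results.

1. *Half of the passes suffice.* For $l\ge2k$, a simple algorithm with $i+1$ passes of width $l$ and then $i+1$ passes of width $k$ satisfies
$$\|A-B\|\le C\,(m/l)^{1/(2p)}\,\sigma_{k+1}\tag{1.1}$$
with probability at least $1-4e^{-2l}$, where $C$ is an absolute constant. It uses $(i+1)(l+k)$ matrix-vector products, against $(2i+1)l+k$ in [14] and $(2i+2)l$ in [9].

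2. *Every pass in the first half matters, and oversampling in the second half does not.* For any fixed $k$, widths, and $\tau>0$,
$$\lim_{m\to\infty}\ \inf_{\text{algorithms}}\ \sup_A\ \mathbb P\Big\{\|A-B\|>\tau\,m^{1/(2p)}\sigma_{k+1}\Big\}=\mathbb P\Big\{g_{L,k}<\frac{\gamma_i}{\tau^{p}}\Big\}.\tag{1.2}$$
Here $g_{L,k}$ is the least singular value of an $L\times k$ standard Gaussian matrix, and $\gamma_i=(i/2)^i/(2i+1)^{i+1/2}$.

3. *The price of narrowing too early.* Suppose that the first $j$ passes have width $l$ and the others have width $l'$, where $2k\le l'\le l\le m$. Then, up to factors depending only on $i$,
$$\mathcal E\asymp\begin{cases}(m/l)^{1/(2p)},& j\ge i+1,\\[2pt] \min\big\{(m/l)^{1/(4j)},\ (m/l')^{1/(2p)}\big\},&1\le j\le i.\end{cases}\tag{1.3}$$

To see where the halfway point comes from, consider one singular value $t$ above about $m$ others of size 1. After $j$ passes, it contributes a rank-one term of size $lt^{2j}$ to the $l\times l$ Gram matrix of the sketch. The others contribute about $m$ times the identity, plus fluctuations of size $\sqrt{ml}$. The singular vector dominates the sketch only when $lt^{2j}\gtrsim m$. However, a multiple of the identity does not move eigenvectors. The useful combination of the $l$ columns can therefore be recognized once $lt^{2j}\gtrsim\sqrt{ml}$, which takes half as many passes. The latter condition is the familiar threshold for spiked covariance matrices [1].

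For constant width, bounds of order (1.1) are known from [9]; see also [8], [13], and [16]. Without power iterations, Witten and Candès [17] identified the worst-case spectral error of the randomized SVD, and Epperly and Webber [7] its minimax Frobenius error over random embeddings. The lower bounds of [2], [10], [15], and [18] count the total number of products or allow the same budget in every round, so they do not distinguish early passes from late ones. Our lower bounds begin with a variant of the reduction of adaptive algorithms to block Krylov methods due to Chewi et al. [5].

The closest work on varying the width is that of Liu, Ma, and Shao [12]. They observed that a block eigensolver keeps its convergence rate for a while after its block is shrunk, and analyzed this in terms of eigenvalue gaps. The results here require no gaps. To our knowledge, neither the halfway rule nor (1.2) and (1.3) has appeared before.

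All results concern exact arithmetic and worst-case matrices, and we report no numerical experiments. For general sequences of widths that grow with $m$, our upper and lower bounds do not always match; see Remark 5.4.

Throughout, a *Gaussian matrix* has independent standard normal entries. We write $I$ for an identity matrix, $P_K$ for the orthogonal projector onto a subspace $K$, and $s_{\min}$ for the least singular value. Section 2 gathers known facts, and Section 3 contains the main lemmas. Section 4 describes the algorithm and proves (1.1). Section 5 proves (1.2) and (1.3). The appendix, Section 6, proves two lemmas from Section 3.

## 2. Preliminaries

This section records the standard facts used later.

### 2.1. Gaussian and Wishart matrices

The first lemma collects tail bounds.

**Lemma 2.1.** *Suppose that $G$ is an $a\times b$ Gaussian matrix, $\Lambda$ is a fixed symmetric matrix with $0\preceq\Lambda\preceq I$, $x>0$, and $0<\varepsilon<1$. Then,*
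$$\mathbb P\{\|G\|>\sqrt a+\sqrt b+x\}\le e^{-x^2/2},\tag{2.1}$$
$$\mathbb P\Big\{s_{\min}(G)<\frac{\varepsilon\,(a-b+1)}{e\sqrt a}\Big\}\le\varepsilon^{a-b+1}\qquad(a\ge b),\tag{2.2}$$
$$\mathbb P\{\|G^T\Lambda G-(\operatorname{tr}\Lambda)I\|>4\sqrt{ax}+4x\}\le2\cdot9^b e^{-x}.\tag{2.3}$$

For (2.1), see [6]. For (2.2), see [4] or Lemma 2.7 of [14]. Formula (2.3) is Lemma 1 of [11] applied on a $1/4$-net of the unit sphere of $\mathbb R^b$.

If $G$ is a $\nu\times w$ Gaussian matrix and $\nu>w$, then the Wishart matrix $W=G^TG$ has density proportional to $e^{-\Phi_\nu(W)}$ on the positive definite cone, where
$$\Phi_\nu(W)=\tfrac12\operatorname{tr}W-\tfrac12(\nu-w-1)\log\det W.$$
The function $\Phi_\nu$ is convex, with gradient
$$\nabla\Phi_\nu(W)=\tfrac12\big(I-(\nu-w-1)W^{-1}\big).\tag{2.4}$$
Small shifts of a Wishart matrix cannot be detected.

**Lemma 2.2.** *Suppose that $w$ is fixed and $\Delta_\nu$ are deterministic symmetric matrices with $\|\Delta_\nu\|=o(\sqrt\nu)$. Then, the total variation distance between the laws of $W$ and $W+\Delta_\nu$ tends to $0$ as $\nu\to\infty$.*

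*Proof.* The matrices $(W-\nu I)/\sqrt\nu$ are tight, and
$$\Phi_\nu(\nu I+\sqrt\nu X)-\Phi_\nu(\nu I)\to\tfrac14\operatorname{tr}X^2$$
locally uniformly in $X$. Hence their densities converge in $L^1$ to a Gaussian density. Translation is continuous in $L^1$. ∎

### 2.2. Log-concave and conditional distributions

The next lemma controls a perturbation of an even, strongly log-concave distribution.

**Lemma 2.3.** *Suppose that $\mu_0$ and $\mu_1$ are probability measures on a Euclidean ball centered at $0$, with densities proportional to $e^{-\Psi_0}$ and $e^{-\Psi_1}$, where $\Psi_0$ and $\Psi_1$ are smooth. Suppose further that $\Psi_0$ is even, $\nabla^2\Psi_0\succeq\frac12I$, and $\|\nabla(\Psi_1-\Psi_0)\|\le\delta$. Then, for every orthogonal projector $P$,*
$$\int\|Px\|^2\,d\mu_1(x)\le4\operatorname{rank}P+8\delta^2.$$

*Proof.* We use three standard consequences of the Hessian bound; see [3]. By the Brascamp–Lieb inequality, $\mu_0$ has covariance at most $2I$. Its mean is $0$ by symmetry. By the logarithmic Sobolev inequality, $\mathrm{KL}(\mu_1\|\mu_0)\le\delta^2$. By the transportation inequality, there is a coupling $(x_0,x_1)$ of the two measures with $\mathbb E\|x_1-x_0\|^2\le4\,\mathrm{KL}(\mu_1\|\mu_0)$. Finally, $\|Px_1\|^2\le2\|Px_0\|^2+2\|x_1-x_0\|^2$. ∎

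**Observation 2.4.** Suppose that a random vector has density $f$, and that finitely many linear functionals of it are observed. Each functional may be chosen using the earlier observations and an independent random seed. Given the seed and the observations, the vector has density proportional to $f$ on the affine subspace that the observations define. This follows from Fubini's theorem by induction on the number of observations.

### 2.3. Chebyshev polynomials

Let $T_d$ be the Chebyshev polynomial of degree $d$. We will use the two choices
$$\varphi(x)=x^p,\ \ \kappa=1\qquad\text{and}\qquad\varphi=T_p,\ \ \kappa=2^{p-1}.\tag{2.5}$$
In both, $\varphi$ is odd, has leading coefficient $\kappa$, and has all its roots in $(-1,1)$. Moreover,
$$|\varphi(x)|\le1\quad(0\le x\le1),\qquad \kappa\,(x^2-1)^{p/2}\le\varphi(x)\le\kappa\,x^p\quad(x\ge1).\tag{2.6}$$

Let $\mu$ be the probability measure with mass $1/(2p)$ at each of $\pm1$ and mass $1/p$ at $\cos(a\pi/p)$ for $0<a<p$. The polynomials $T_0,\dots,T_p$ are nonzero and orthogonal in $L^2(\mu)$, and $\int T_p^2\,d\mu=1$.

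## 3. Mathematical apparatus

This section provides one lemma for the upper bounds and three for the lower bounds. Put
$$\chi_p=\max_{0\le\xi\le1}(1-\xi)^{1/p}\xi^{1-1/p}=\frac{(p-1)^{(p-1)/p}}{p},$$
so that $\gamma_i=\chi_p^{p/2}/2^{p-1}$.

The first lemma is deterministic. It bounds the effect of selecting $k$ combinations of the starting vectors after only $j$ passes.

**Lemma 3.1.** *Suppose that $A=U\Sigma V^T$ is an SVD with $U$ and $\Sigma$ of size $m\times m$, and that $\sigma_{k+1}\le1$. Suppose that $\Omega$ is $m\times l$ with $l\ge k$. Split $U^T\Omega$ into its first $k$ rows $\Omega_1$ and its remaining rows $\Omega_2$, and write $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ accordingly. Suppose further that:*

- *$g=s_{\min}(\Omega_1)>0$;*
- *the columns of the $l\times k$ matrix $S$ are $k$ leading orthonormal eigenvectors of $\Omega^T(AA^T)^j\Omega$;*
- *$\Delta$ is the difference between the greatest and least eigenvalues of $\Omega_2^T\Sigma_2^{2j}\Omega_2$;*
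- *$\rho\ge1$, and $\eta=\Delta/(g^2\rho^{2j})<1$;*
- *the subspace $K$ contains the range of $V\varphi(\Sigma)U^T\Omega S$, with $\varphi$ and $\kappa$ as in (2.5).*

*Then,*
$$\|A(I-P_K)\|^2\le\rho^2+\chi_p\left(\frac{\kappa^{-2}\|\Omega_2\|^2+\rho^{2p}\|\Omega_1\|^2}{(1-\eta^2)\,g^2}\right)^{1/p}.\tag{3.1}$$

*Proof.* Let $H=\Omega_1^T\Sigma_1^{2j}\Omega_1$, which is positive semidefinite of rank at most $k$. Up to a multiple of the identity, $\Omega^T(AA^T)^j\Omega$ equals $H+X$ for a symmetric $X$ with $\|X\|=\Delta/2$. By Weyl's inequality, the last $l-k$ eigenvalues of $H+X$ lie in $[-\Delta/2,\Delta/2]$.

Complete $S$ to an orthogonal matrix $(S\ \ S_\perp)$. Then $\|(H+X)S_\perp\|\le\Delta/2$. Hence $\|HS_\perp\|\le\Delta$, and
$$\|\Sigma_1^{2j}\Omega_1S_\perp\|\le\Delta/g.$$
Let $J=\{a:\sigma_a>\rho\}\subseteq\{1,\dots,k\}$, and let $\Omega_J$ consist of the corresponding rows of $U^T\Omega$. The last display gives $\|\Omega_JS_\perp\|\le\eta g$. Since $\Omega_J\Omega_J^T\succeq g^2I$,
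$$\Omega_JSS^T\Omega_J^T\succeq(1-\eta^2)g^2I.\tag{3.2}$$

Now take a unit vector $z\perp K$, and put $x=V^Tz$ and $\xi=\sum_{a\in J}x_a^2$. Orthogonality gives
$$S^T\Omega_J^T\varphi(\Sigma_J)x_J=-S^T\Omega_{J^c}^T\varphi(\Sigma_{J^c})x_{J^c}.$$
By (2.6), the squared norm of the right-hand side is at most $(\|\Omega_2\|^2+\kappa^2\rho^{2p}\|\Omega_1\|^2)(1-\xi)$. Let $R$ be the fraction in (3.1). Applying (3.2) and (2.6) to the left-hand side yields
$$\sum_{a\in J}(\sigma_a^2-1)^px_a^2\le R\,(1-\xi).$$
By Hölder's inequality,
$$\sum_{a\in J}(\sigma_a^2-1)x_a^2\le R^{1/p}(1-\xi)^{1/p}\xi^{1-1/p}\le\chi_pR^{1/p}.$$
Therefore $\|Az\|^2\le\chi_pR^{1/p}+\xi+\rho^2(1-\xi)$, which implies (3.1). ∎

For the lower bounds we may take $n=m$. Indeed, an algorithm for $m\times n$ matrices handles a square matrix after zero columns are appended. Let $D$ be a fixed real diagonal $m\times m$ matrix, and put
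$$w=k+l_1+\dots+l_{p+1}.$$
Let $\Omega$ now be an $m\times w$ Gaussian matrix, and let $\zeta$ be an independent random seed. A *Krylov process* is a sequence of $m\times l_r$ matrices
$$Z_r=\Omega N_{r,0}+\sum_{1\le s<r}DZ_sN_{r,s},\qquad r=1,\dots,p,\tag{3.3}$$
in which $N_{r,0},\dots,N_{r,r-1}$ are measurable functions of $\zeta$ and of the Gram matrix of $(\Omega\ \ DZ_1\ \cdots\ DZ_{r-1})$. Its *final space* $K$ is the range of $(\Omega\ \ DZ_1\ \cdots\ DZ_p)$.

The next lemma, proved in the appendix, adapts the reduction of [5] so that it retains the width of each pass.

**Lemma 3.2.** *Suppose that $w<m$, and that an algorithm with widths $l_1,\dots,l_{p+1}$ is run on $A=UDV^T$, where $U$ and $V$ are independent Haar orthogonal matrices. Then, the run can be coupled with a Krylov process in such a way that*
$$\|A-B\|\ge\|D(I-P_K)\|.$$

The singular values of $UDV^T$ are not random. A lower bound on the failure probability for this random input therefore holds for some fixed input with the same singular values.

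Expanding (3.3) gives $Z_r=\sum_dD^d\Omega\,\Gamma_{r,d}$, where
$$\Gamma_{r,0}=N_{r,0},\qquad\Gamma_{r,d}=\sum_{1\le s<r}\Gamma_{s,d-1}N_{r,s}\quad(d\ge1).\tag{3.4}$$
In particular, $\Gamma_{r,d}=0$ for $d\ge r$, and $\Gamma_{r,r-1}=\Gamma_{r-1,r-2}N_{r,r-1}$. The ranges of the leading coefficients $\Gamma_{r,r-1}$ therefore decrease with $r$. Consequently, for each $r\le p$,
$$K\subseteq\sum_{d<p}\operatorname{range}(D^d\Omega)+\operatorname{range}(D^p\Omega\,\Gamma_{r,r-1}).\tag{3.5}$$
Put $M_h=\Omega^TD^h\Omega$. By induction, the $\Gamma_{r,d}$ are functions of $\zeta$ and $M_0,\dots,M_{2r-2}$.

For fixed widths, the following lemma shows that the choices made for passes $1,\dots,i+1$ are asymptotically independent of the leading rows of $\Omega$.

**Lemma 3.3.** *Suppose that $i$, $k$, $w$, and $y>0$ are fixed, and that $t=y\,m^{1/(2p)}$. Suppose that $D=\operatorname{diag}(tI_k,D_0)$, where the diagonal of $D_0$ consists of the numbers $x_a=\cos(a\pi/p)$, $0\le a\le p$, with multiplicities $\nu_a$ satisfying $\nu_a/m\to\mu(\{x_a\})$. Let $\Theta$ consist of the first $k$ rows of $\Omega$.*

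*Then, as $m\to\infty$, the law of $(\Theta,M_0,\dots,M_{2i})$ is within $o(1)$ in total variation of a law under which $\Theta$ is Gaussian and independent of the other components.*

*Proof.* We have
$$M_h=t^h\Theta^T\Theta+\sum_ax_a^hW_a,$$
where $W_a$ is the Wishart matrix formed from the $\nu_a$ rows of $\Omega$ belonging to $x_a$. The matrices $\Theta,W_0,\dots,W_p$ are independent. Lagrange interpolation at $2i+1$ of the nodes gives numbers $\lambda_a=O(t^{2i})$ with $t^h=\sum_a\lambda_ax_a^h$ for $0\le h\le2i$. For these $h$,
$$M_h=\sum_ax_a^h\,(W_a+\lambda_a\Theta^T\Theta).$$
Since $t^{2i}=O(m^{i/(2i+1)})=o(\sqrt m)$, Lemma 2.2 shows that, for each fixed $\Theta$, deleting the shifts changes the joint law by $o(1)$. Integrate over $\Theta$ using bounded convergence. ∎

For growing widths we need a quantitative substitute. Fix $0\le j<p$, and define subspaces of $\mathbb R^w$ by
$$E_s=\sum_{r\le s}\operatorname{range}\Gamma_{r,j}.$$
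Then $E_j=\{0\}$ and $\dim E_s\le\dim E_{s-1}+l_s$. Induction on $d$ in (3.4) gives $\operatorname{range}\Gamma_{s,d}\subseteq E_{s+j-d}$ for $j\le d<s$. Thus, for $j\le r\le p$, every column of $(\Omega\ \ DZ_1\ \cdots\ DZ_r)$ has the form
$$\sum_{d=0}^rD^d\Omega c_d,\qquad c_d\in F_d^{(r)}:=\begin{cases}\mathbb R^w,&d\le j,\\E_{r+j+1-d},&j<d\le r.\end{cases}\tag{3.6}$$

In this setting we use the test matrix
$$D=\operatorname{diag}(t,D_0),\qquad t\ge1,\tag{3.7}$$
where the diagonal of $D_0$ consists of the numbers $x_a=a/(2p)$, $0\le a\le2p$, with multiplicities $\nu_a\ge m/(4p)$. Let $\theta^T$ be the first row of $\Omega$, and let $W_a$ again be the Wishart matrix belonging to $x_a$. If $w\le m$, then by Lemma 2.1 there is a constant $C_0$, depending only on $i$, for which the event
$$\mathcal G=\big\{\|\theta\|^2\le C_0w,\ \text{ and }\ \|W_a-\nu_aI\|\le C_0\sqrt{mw}\ \text{ for all }a\big\}$$
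has probability at least $0.95$.

The last lemma is also proved in the appendix. Below the detection threshold, the subspace $E_{j+1}$ captures no more of $\theta$, up to a constant, than a random subspace of dimension $l'$ would. Each further narrow pass improves on this bound by at most a factor of order $t^2$.

**Lemma 3.4.** *There are constants $c,C>0$, depending only on $i$, with the following property. Suppose that $D$ is given by (3.7), $0\le j<q\le p$, $l_s\le l'$ for $j<s\le q$, and*
$$t^{4j}w\le cm.\tag{3.8}$$
*Then, for every Krylov process, with probability at least $0.9$ the event $\mathcal G$ holds and*
$$\|P_{E_s}\theta\|^2\le C\,l'\,t^{2(s-j-1)}\qquad(j<s\le q).\tag{3.9}$$

## 4. Description of the algorithm

Subsection 4.1 gives the algorithm and its error bound. Subsection 4.2 counts its cost, and Subsection 4.3 gives the block Krylov variant that attains (1.2).

### 4.1. The algorithm

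Choose integers $l$ and $j$ with $k\le l\le m$ and $1\le j\le p$. The main case is $j=i+1$.

1. Draw an $m\times l$ Gaussian matrix $Y_0=\Omega$. For $r=1,\dots,j$, compute $Y_r=A^TY_{r-1}$ if $r$ is odd and $Y_r=AY_{r-1}$ if $r$ is even.
2. Form the $l\times k$ matrix $S$ of $k$ leading right singular vectors of $Y_j$.
3. Continue the same recursion from the $k$ columns of $Y_jS$, obtaining $Y_rS$ for $j<r\le p$.
4. Form a matrix $Q$ whose columns are an orthonormal basis of the range of $Y_pS$, and compute $AQ$.
5. Compute an SVD of $AQ$ and multiply its right singular vectors by $Q$. This yields an SVD of $B=AQQ^T$.

For $j=p$, this is the five-step algorithm of [14]. The following theorem bounds the error for every $j$.

**Theorem 4.1.** *Suppose that $B$ is produced by the steps above, and put $\beta=l/(l-k+1)$. Then, with probability at least $1-4e^{-4(l-k+1)}$,*
$$\|A-B\|\le C\,\beta^{1/p}\left[\Big(\frac ml\Big)^{1/(2p)}+\Big(\frac{\beta^4m}{l}\Big)^{1/(4j)}\right]\sigma_{k+1},\tag{4.1}$$
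*where $C$ is an absolute constant.*

*Proof.* Rescale so that $\sigma_{k+1}=1$. (If $\sigma_{k+1}=0$, apply the argument to arbitrarily large multiples of $A$.) We have $Y_j^TY_j=\Omega^T(AA^T)^j\Omega$ and $Y_p=V\Sigma^pU^T\Omega$. Thus Lemma 3.1 applies with $\varphi(x)=x^p$ and $K=\operatorname{range}Q$.

The matrix $U^T\Omega$ is Gaussian. Use (2.2) with $\varepsilon=e^{-4}$, (2.1) twice with $x=3\sqrt l$, and (2.3) with $x=7l$. With the stated probability,
$$g\ge e^{-5}\sqrt l/\beta,\qquad\|\Omega_1\|\le5\sqrt l,\qquad\|\Omega_2\|\le5\sqrt m,\qquad\Delta\le78\sqrt{ml}.$$
Choose $\rho^{2j}=156\,e^{10}\beta^2\sqrt{m/l}$. Then $\rho\ge1$ and $\eta\le1/2$, and the fraction in (3.1) is at most an absolute constant times $\beta^2(m/l+\rho^{2p})$. This gives (4.1). ∎

**Remark 4.2.** For $j=i+1$, the right-hand side of (4.1) is at most $2C\beta\,(m/l)^{1/(2p)}\sigma_{k+1}$. Since $\beta\le l$, halfway truncation retains the order of the bound in [14] for every $l>k$. For $l\ge2k$ we have $\beta<2$, which proves (1.1). The constant $C$ has not been optimized; Section 5 gives the sharp asymptotic constants.

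### 4.2. Computational costs

Step 1 uses $jl$ products with $A$ or $A^T$. Steps 3 and 4 use at most $(p+1-j)k$. The remaining work takes $O(l^2n)$ operations. For $j=i+1$, the number of products is at most
$$(i+1)(l+k).$$
This is $i(l-k)$ fewer than in [14], with the same number of passes. Compared with constant width $l$, the number of products spent on oversampling is halved.

### 4.3. Blanczos

The block Krylov variant in [14], called blanczos there, can be narrowed in the same way. Perform Steps 1–3, and use the last pass to compute $Y_{p+1}S=AY_pS$. Let
$$K=\operatorname{range}(Y_1S\ \ Y_3S\ \cdots\ Y_pS).$$
The products $AY_rS=Y_{r+1}S$ are known for all odd $r\le p$, so $AP_K$ is available without further access to $A$. Return a best rank-$k$ approximation $B$ to $AP_K$, obtained by truncating its SVD.

The rows of $A(I-P_K)$ are orthogonal to those of $AP_K-B$, and $\|AP_K-B\|\le\sigma_{k+1}$. Therefore
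$$\|A-B\|^2\le\|A(I-P_K)\|^2+\sigma_{k+1}^2.\tag{4.2}$$
Since $T_p$ is odd, Lemma 3.1 applies to this $K$ with $\varphi=T_p$.

## 5. Optimality results

This section compares the algorithms above with all adaptive algorithms. We begin with fixed widths.

**Theorem 5.1.** *Suppose that $i$, $k$, $l_1,\dots,l_{p+1}$, and $\tau>0$ are fixed, and that $n=n(m)\ge m$. Then, (1.2) holds. The algorithm of Subsection 4.3 with $l=L$ and $j=i+1$ attains the limit.*

*Proof.* Put $\kappa=2^{p-1}$. We write $o_P(1)$ for a quantity tending to $0$ in probability.

*Upper bound.* The stated algorithm respects the given widths. Normalize $\sigma_{k+1}=1$ as before, and apply Lemma 3.1 with $\rho=m^{1/(2p+1)}$.

By (2.3), $\Delta/\sqrt m$ is bounded in probability, uniformly in $A$. Since $\rho^{2j}=m^{(p+1)/(2p+1)}$ grows faster than $\sqrt m$, we have $\eta=o_P(1)$. Also, $\rho^{2p}=o(m)$ and $\|\Omega_2\|^2=(1+o_P(1))m$. Combining (3.1) and (4.2) gives, uniformly in $A$,
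$$\|A-B\|\le(1+o_P(1))\,\chi_p^{1/2}\Big(\frac{m}{\kappa^2g^2}\Big)^{1/(2p)}=(1+o_P(1))\Big(\frac{\gamma_i}{g}\Big)^{1/p}m^{1/(2p)}.$$
The variable $g$ has the continuous law of $g_{L,k}$. This proves the upper bound.

*Lower bound.* Consider any sequence of algorithms. Apply Lemma 3.2 to the matrix $D$ of Lemma 3.3, with
$$y^2=\frac{p\,\tau^2}{p-1}.$$
For large $m$, this matrix has $\sigma_{k+1}=1$.

Choose $r\le i+1$ with $l_r=L$. Let $\Gamma$ be a $w\times L$ matrix with orthonormal columns whose range contains that of $\Gamma_{r,r-1}$. Because $2r-2\le2i$, we can take $\Gamma$ to be a function of $\zeta$ and $M_0,\dots,M_{2i}$. By Lemma 3.3, $\Theta\Gamma$ converges in law to a $k\times L$ Gaussian matrix.

By (3.5), $K$ lies in the range of
$$X=m^{-1/2}\big(T_0(D)\Omega\ \ \cdots\ \ T_{p-1}(D)\Omega\ \ \ T_p(D)\Omega\Gamma\big).$$
Split $X$ into its first $k$ rows $X_1$ and its remaining rows $X_2$. Since $t^p=y^p\sqrt m$,
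$$X_1=(0\ \ \cdots\ \ 0\ \ \ \kappa y^p\,\Theta\Gamma)+o_P(1).$$
Next, $W_a/m\to\mu(\{x_a\})I$ in probability. By Subsection 2.3 and $\Gamma^T\Gamma=I$, the matrix $X_2^TX_2$ converges to a positive diagonal matrix whose last $L\times L$ block is $I$.

By the Woodbury identity, the leading $k\times k$ block of $I-P_{\operatorname{range}X}$ equals
$$\big(I+X_1(X_2^TX_2)^{-1}X_1^T\big)^{-1}=\big(I+\kappa^2y^{2p}\,\Theta\Gamma\Gamma^T\Theta^T\big)^{-1}+o_P(1).$$
Writing $g=s_{\min}(\Theta\Gamma)$, we conclude that
$$\frac{\|A-B\|^2}{m^{1/p}}\ge\frac{y^2}{1+\kappa^2y^{2p}g^2}-o_P(1).\tag{5.1}$$
The fraction on the right exceeds $\tau^2$ exactly when $\kappa^2y^{2p}g^2<1/(p-1)$, that is, when $g<\gamma_i/\tau^p$. This proves the lower bound. ∎

**Remark 5.2.** The right-hand side of (1.2) is strictly decreasing in $L$. Given a fixed total number of products, it is therefore asymptotically optimal to use width $k$ in the second half and to divide the rest evenly over the first half.

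The proof also gives the worst-case limit for the algorithm of Subsection 4.1 with $l=L$ and any $j\ge i+1$. It is (1.2) with $\gamma_i$ replaced by $2^{p-1}\gamma_i$. For the upper bound, use $\kappa=1$. For the lower bound, derive (5.1) with $\kappa=1$ from $A=\operatorname{diag}(tI_k,I)$ and $X=m^{-1/2}A^p\Omega$, where $\Omega$ is the algorithm's starting block. Thus the algorithm of [14] and its halfway truncation have the same limiting worst-case failure probability.

The next theorem allows the widths to be arbitrarily large.

**Theorem 5.3.** *Suppose that $l=\max_rl_r$. Then, for a constant $c>0$ depending only on $i$,*
$$\mathcal E\ge c\,\min\big\{(m/L)^{1/(2p)},\ (m/l)^{1/(4i)}\big\}.\tag{5.2}$$
*Suppose in addition that $1\le j<p$ and $l_r\le l'\le l$ for all $r>j$. Then,*
$$\mathcal E\ge c\,\min\big\{(m/l')^{1/(2p)},\ (m/l)^{1/(4j)}\big\}.\tag{5.3}$$
*Consequently, (1.3) holds.*

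*Proof.* Let $t$ be $\varepsilon$ times the minimum in question, where $\varepsilon>0$ is small and depends only on $i$. The other constants below do not depend on $\varepsilon$. Since $\mathcal E\ge1$, we may assume $t\ge1$. Then
$$w\le(p+2)l\le(p+2)\varepsilon^4m.$$
In particular, $m$ is large enough for the matrix (3.7) to exist. It has $\sigma_{k+1}\le1$, and we apply Lemma 3.2 to it.

On $\mathcal G$, every $W_a$ satisfies $W_a\succeq\frac m{8p}I$. A vector $z=\sum_{d=0}^pD^d\Omega c_d$ therefore satisfies
$$\|z\|^2\ge\frac m{8p}\sum_{a=0}^{2p}\Big\|\sum_{d=0}^px_a^dc_d\Big\|^2\ge\frac mC\sum_{d=0}^p\|c_d\|^2,$$
because the Vandermonde matrix $(x_a^d)$ has full column rank. The first entry of $z$ is $\sum_dt^d\theta^Tc_d$.

Let $u$ be the first coordinate vector. If $K\subseteq\sum_dD^d\Omega F_d$ for subspaces $F_d\subseteq\mathbb R^w$, then the Cauchy–Schwarz inequality gives
$$\|P_Ku\|^2\le\frac Cm\sum_{d=0}^pt^{2d}\,\|P_{F_d}\theta\|^2.\tag{5.4}$$

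For (5.2), choose $r\le i+1$ with $l_r=L$. Apply Lemma 3.4 with $j=r-1$, $q=r$, and $l'=L$. Condition (3.8) holds because $r-1\le i$. Here $E_r=\operatorname{range}\Gamma_{r,r-1}$. By (3.5), we may take $F_d=\mathbb R^w$ for $d<p$ and $F_p=E_r$. With probability at least $0.9$, the right-hand side of (5.4) is at most
$$C\,(l\,t^{4i}+L\,t^{2p})/m\le2C\varepsilon^4.$$

For (5.3), apply Lemma 3.4 with the given $j$ and with $q=p$. Take $F_d=F_d^{(p)}$ from (3.6). For $d>j$, (3.9) gives $\|P_{F_d}\theta\|^2\le Cl't^{2(p-d)}$. With probability at least $0.9$, the right-hand side of (5.4) is at most
$$C\,(l\,t^{2j}+l'\,t^{2p})/m\le2C\varepsilon^4.$$

In either case, a small enough $\varepsilon$ gives $\|P_Ku\|^2\le1/2$. Then
$$\|A-B\|\ge\|u^TD(I-P_K)\|=t\,\|(I-P_K)u\|\ge t/\sqrt2$$
with probability at least $0.9$. This proves (5.2) and (5.3).

The lower bounds in (1.3) follow from (5.2) when $j\ge i+1$, since then $L=l$, and from (5.3) when $j\le i$. The upper bounds follow from Theorem 4.1. For $j\le i$, use the better of two algorithms: the one with width $l$ truncated after $j$ passes, and the one with width $l'$ truncated after $i+1$ passes. ∎

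**Remark 5.4.** For an arbitrary sequence of widths with $L\ge2k$, (1.1) and (5.2) give $\mathcal E\asymp(m/L)^{1/(2p)}$ whenever the first term in (5.2) is the smaller. This includes all such sequences with $l\le m^{1/p}$. Also, for fixed $i$ and $m/l\to\infty$, the accuracy $(m/l)^{1/(2p)}$ of constant width $l$ is attainable, up to a constant, if and only if $L$ is at least a constant multiple of $l$. We have not determined $\mathcal E$ for all remaining sequences.

## 6. Appendix

This appendix proves Lemmas 3.2 and 3.4.

*Proof of Lemma 3.2.* We sample $U$ and $V$ only as they are needed. For each $O\in\{U,V\}$, keep two orthonormal lists $(f_\alpha)$ and $(f'_\alpha)$, initially empty, that record the relations $Of'_\alpha=f_\alpha$ fixed so far. Given these relations, a Haar matrix acts as a Haar isometry between the orthogonal complements of the two lists. The following operations therefore sample its action with the correct conditional law. In them, the *residual* of a vector is its normalized component orthogonal to the list being extended.

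- To compute $O^Tz$ when $z$ is outside the span of $(f_\alpha)$, append the residual of $z$ to $(f_\alpha)$. Append the residual of the first unused column of $\Omega$ to $(f'_\alpha)$.
- To compute $Oz$ when $z$ is outside the span of $(f'_\alpha)$, append the residual of $z$ to $(f'_\alpha)$. Append the residual of a fresh Gaussian vector, taken from $\zeta$, to $(f_\alpha)$.

If $z$ already lies in the relevant span, linearity determines the answer. The seed $\zeta$ also contains the algorithm's own randomness.

In an odd pass $r$, apply $U^T$ to all the query vectors, and call the result $Z_r$. Then apply $V$ to the columns of $DZ_r$ and return these products. In an even pass, exchange $U$ and $V$. After the last pass, apply $V^T$ to a basis of the row space of $B$. This uses at most $w$ columns of $\Omega$, and each list has at most $w<m$ members. Completing $U$ and $V$ by independent Haar isometries produces a run with the required distribution.

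By induction, each $f'_\alpha$ is a linear combination of columns of $\Omega$ and of the matrices $DZ_s$ formed so far. Its coefficients, and all the vectors $f_\alpha$, can be computed from $\zeta$ and the Gram matrix of those columns. The same then holds for everything the algorithm sees. Hence $Z_1,\dots,Z_p$ is a Krylov process.

The list $(f'_\alpha)$ for $V$ involves only $\Omega$ and the $DZ_s$ with odd $s\le p$. Thus $V^T$ maps the row space of $B$ into $K$. For $z\perp K$ we obtain $BVz=0$, and so $\|(A-B)Vz\|=\|Dz\|$. ∎

*Proof of Lemma 3.4.* Constants denoted by $C$ depend only on $i$. They do not depend on $c\le1$, which is chosen small enough at the end.

Let $\mathcal A_r$ be the event that (3.9) holds for $j<s\le r$, with constants chosen successively in $s$. The event $\mathcal A_j$ is certain. Fix $j\le r<q$, and let $P$ be the projector onto $E_{r+1}\cap E_r^\perp$. Its rank is at most $l'$. It suffices to prove
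$$\mathbb E\big[\|P\theta\|^2\,\mathbf 1_{\mathcal G\cap\mathcal A_r}\big]\le C\,l'\,t^{2(r-j)}.\tag{6.1}$$
Indeed, $\|P_{E_{r+1}}\theta\|^2=\|P_{E_r}\theta\|^2+\|P\theta\|^2$. By Markov's inequality, the next constant can then be chosen so that $(\mathcal G\cap\mathcal A_r)\setminus\mathcal A_{r+1}$ has probability at most $1/(20p)$. Summing over $r$ proves the lemma.

*Step 1: the available information.* We have
$$M_h=t^h\theta\theta^T+\sum_{a=0}^{2p}x_a^hW_a,\qquad0\le h\le2p.$$
Let $(v_{a,h})$ be the inverse of this Vandermonde system, so that
$$W_a=\sum_{h=0}^{2p}v_{a,h}\,(M_h-t^h\theta\theta^T).\tag{6.2}$$
This change of variables has constant Jacobian, and $\nu_a>w$ for small $c$. Hence $(\theta,M_0,\dots,M_{2p})$ has density proportional to
$$\exp\Big(-\tfrac12\|\theta\|^2-\sum_a\Phi_{\nu_a}(W_a)\Big)\tag{6.3}$$
on the set where all the matrices (6.2) are positive definite.

Let $\mathcal F_r$ be generated by $\zeta$ and the following observations, made for $s=j,\dots,r$: the vector $P_{E_s}\theta$, and the restrictions of the bilinear forms $M_{d+d'}$ to $F_d^{(s)}\times F_{d'}^{(s)}$ for $0\le d,d'\le s$.

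By (3.6) and induction, $\mathcal F_s$ determines the Gram matrix of $(\Omega\ \ DZ_1\ \cdots\ DZ_s)$. It therefore determines $E_{s+1}$ and the spaces $F_d^{(s+1)}$. Thus $P$ and $\mathcal A_r$ are $\mathcal F_r$-measurable, and the observations are adaptively chosen linear functionals, as in Observation 2.4. The spaces increase with $s$, so the functionals at stage $r$ include all earlier ones.

*Step 2: the conditional distribution.* The spaces $F_d^{(r)}$ decrease with $d$. Choose an $\mathcal F_r$-measurable orthonormal basis $(f_\alpha)$ of $\mathbb R^w$, and integers $d_\alpha\in[j,r]$, such that $F_d^{(r)}$ is spanned by the $f_\alpha$ with $d_\alpha\ge d$. The vectors with $d_\alpha>j$ span $E_r$. We use coordinates in this basis.

The observed coordinates are $\theta_\alpha$ for $d_\alpha>j$, and $M_h(\alpha,\alpha')$ for $h\le d_\alpha+d_{\alpha'}$. The free coordinates are $\vartheta=(I-P_{E_r})\theta$ and the remaining $M_h(\alpha,\alpha')$ with $\alpha\le\alpha'$. Replace each of the latter by
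$$M_h(\alpha,\alpha')-t^h\theta_\alpha\theta_{\alpha'}.$$
This substitution has Jacobian 1. Let $\mathcal F'$ be generated by $\mathcal F_r$ and these new coordinates. Given $\mathcal F'$, only $\vartheta$ remains random, and its density is proportional to (6.3).

Put $\lambda_a(d)=\sum_{h\le d}v_{a,h}t^h$, so that $|\lambda_a(d)|\le Ct^d$. By (6.2), the quantity
$$W_a(\alpha,\alpha')+\lambda_a(d_\alpha+d_{\alpha'})\,\theta_\alpha\theta_{\alpha'}$$
is $\mathcal F'$-measurable. Consequently $W_a=W_{a,1}(\vartheta)$, where, for $\epsilon\in\{0,1\}$,
$$W_{a,\epsilon}(\vartheta)=\bar W_a-\lambda_a(2j)\,\vartheta\vartheta^T-\epsilon\,(\vartheta b_a^T+b_a\vartheta^T),\qquad b_a=\sum_{d_\alpha>j}\lambda_a(j+d_\alpha)\,\theta_\alpha f_\alpha.\tag{6.4}$$
Both $\bar W_a$ and $b_a$ are $\mathcal F'$-measurable. The conditional density of $\vartheta$ is thus proportional to $e^{-\Psi_1}$, where
$$\Psi_\epsilon(\vartheta)=\tfrac12\|\vartheta\|^2+\sum_a\Phi_{\nu_a}\big(W_{a,\epsilon}(\vartheta)\big).$$

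On $\mathcal A_r$, we have $\|P_{F_d^{(r)}}\theta\|^2\le Cl't^{2(r-d)}$ for $j<d\le r$. Hence $\|b_a\|\le b$ for a deterministic number $b$ with $b^2=Cl't^{2(r+j)}$. By (3.8),
$$b^2w/m\le C\,l'\,t^{2(r-j)}.\tag{6.5}$$
If $b^2\ge m$, then $\|P\theta\|^2\le C_0w\le C_0b^2w/m$ on $\mathcal G$, and (6.1) follows. We assume from now on that $b^2<m$.

*Step 3: comparison with an even distribution.* Let $\mathcal B$ be the ball $\|\vartheta\|^2\le C_0w$ in $E_r^\perp$. On $\mathcal A_r$, (6.4) and (3.8) give
$$\|W_{a,\epsilon}(\vartheta)-\bar W_a\|\le C\,(t^{2j}w+b\sqrt w)\le C\sqrt{mw}\qquad(\vartheta\in\mathcal B).$$
On $\mathcal G$, the actual $\vartheta$ belongs to $\mathcal B$. It follows that $\mathcal G\cap\mathcal A_r$ is contained in the $\mathcal F'$-measurable event
$$\mathcal H=\mathcal A_r\cap\big\{\|\bar W_a-\nu_aI\|\le C\sqrt{mw}\ \text{ for all }a\big\}.$$

We now work on $\mathcal H$. For $\vartheta\in\mathcal B$, each $W_{a,\epsilon}(\vartheta)$ is within $C\sqrt{mw}\le C\sqrt c\,m$ of $\nu_aI$. For small $c$ it is therefore positive definite, and (2.4) gives
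$$\|W_{a,\epsilon}^{-1}\|\le C/m,\qquad\|\nabla\Phi_{\nu_a}(W_{a,\epsilon})\|\le C\sqrt{w/m}.\tag{6.6}$$

The function $\Psi_0$ is even. By the chain rule and the convexity of $\Phi_{\nu_a}$, its second derivative in any unit direction is at least
$$1-2\sum_a|\lambda_a(2j)|\,\|\nabla\Phi_{\nu_a}(W_{a,0})\|\ \ge\ 1-Ct^{2j}\sqrt{w/m}\ \ge\ \tfrac12,$$
again for small $c$.

The gradient of $\Psi_1-\Psi_0$ is the projection onto $E_r^\perp$ of
$$-2\sum_a\Big[\lambda_a(2j)\big(\nabla\Phi_{\nu_a}(W_{a,1})-\nabla\Phi_{\nu_a}(W_{a,0})\big)\vartheta+\nabla\Phi_{\nu_a}(W_{a,1})\,b_a\Big].$$
By (2.4), (6.4), (6.6), and the resolvent identity,
$$\|\nabla\Phi_{\nu_a}(W_{a,1})-\nabla\Phi_{\nu_a}(W_{a,0})\|\le C\,b\sqrt w/m.$$
Together with (3.8), this gives, throughout $\mathcal B$,
$$\|\nabla(\Psi_1-\Psi_0)\|\le C\Big(\frac{t^{2j}bw}{m}+b\sqrt{\frac wm}\Big)\le C\,b\sqrt{\frac wm}.$$

Lemma 2.3 now applies to the conditional law of $\vartheta$ given $\mathcal F'$ and $\vartheta\in\mathcal B$. On $\mathcal H$ it yields
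$$\mathbb E\big[\|P\vartheta\|^2\,\mathbf 1_{\{\vartheta\in\mathcal B\}}\ \big|\ \mathcal F'\big]\le4l'+C\,b^2w/m.$$
Finally, $P\theta=P\vartheta$ and $\mathcal G\cap\mathcal A_r\subseteq\mathcal H\cap\{\vartheta\in\mathcal B\}$. Taking expectations and using (6.5) proves (6.1). ∎
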